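# A Complexity Dichotomy for Robust Appointment Scheduling with Waiting Time Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** ***Problem definition:*** In the model of Bauerhenne, Kolisch, and Schulz, a provider minimizes the worst-case cost of idle time and overtime while guaranteeing each customer a maximum waiting time. We determine which features make this problem hard. ***Methodology/results:*** The sequence may be given or free, the guarantees identical or individual, the idle time costs constant, non-increasing, or arbitrary, and no-shows excluded or allowed. Of the resulting 24 variants, 13 are solvable in polynomial time and 11 are NP-hard, at least eight of them strongly. With a free sequence and arbitrary idle time costs, no finite approximation ratio is achievable in polynomial time unless P = NP. The special case previously claimed to be NP-hard turns out to be solvable by sorting. For zero no-shows and non-increasing idle time costs that vary by a bounded factor, we give a polynomial-time approximation scheme and rule out a fully polynomial one unless P = NP. ***Managerial implications:*** If everyone shows up, all guarantees are equal, and idle time costs do not increase, customers should be ordered by the uncertainty of their service times. Dropping any one of these three conditions makes optimal sequencing NP-hard.

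## 1. Introduction

A promise that nobody waits longer than a stated time is easy to communicate. Keeping it under uncertain service times and attendance requires slack in the schedule, which the provider pays for in idle time and overtime. Bauerhenne, Kolisch, and Schulz (2024), henceforth BKS, formalized the search for the cheapest such schedule as the Robust Appointment Scheduling Problem with Waiting Time Guarantees (RASWTG).

Their Theorem 1 asserts, by a reduction from Subset Sum, that RASWTG is NP-hard with zero no-shows, identical guarantees, no overtime cost, and idle time costs that drop once. They also solve two special cases in polynomial time. This leaves open whether the problem admits pseudo-polynomial or approximation algorithms, and how far the special cases extend. We make three contributions.

**A Complete Classification.** The results of BKS restrict the sequence, the guarantees, the idle time costs, and the no-shows. We classify every combination of these restrictions as polynomial or NP-hard (Theorem 1).

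**Strong Hardness and Inapproximability.** With a free sequence, zero no-shows, and individual guarantees, RASWTG is strongly NP-hard even for identical service time intervals and non-increasing, nearly constant idle time costs. With identical guarantees and arbitrary costs, it is strongly NP-hard to decide whether the optimum is zero. With no-shows, sequencing is NP-hard for constant costs, and scheduling a given sequence is strongly NP-hard for arbitrary costs (Theorem 2).

**Algorithms for Zero No-Shows.** A linear program schedules any given sequence under arbitrary costs (Theorem 3). Sorting is optimal for identical guarantees and non-increasing costs (Theorem 4). This covers the instances in Theorem 1 of BKS, so that theorem is incorrect as stated unless P = NP, although its conclusion that RASWTG is NP-hard in general stands. For individual guarantees and non-increasing costs of bounded ratio, we give a polynomial-time approximation scheme (Theorem 5).

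Section 2 discusses related work. Section 3 presents the model and the classification, and Section 4 the sequencing algorithms. Section 5 lists open questions. All proofs are in the Appendix.

## 2. Literature Review

### 2.1. Robust Appointment Scheduling

Mittal et al. (2014) introduced appointment scheduling with interval uncertainty and a weighted sum of idle and waiting costs. For that objective, Schulz and Udwani (2019) proved sequencing strongly NP-hard under heterogeneous idle costs. Harks (2026), using a connection found by Gmeiner and Schulz (2026), proved NP-completeness under a common idle cost. These models charge for waiting instead of constraining it, and they have no no-shows.

The closest work is BKS; all our statements about it refer to the arXiv version. They identify the worst-case service times, give a sequencing rule for constant idle time costs and zero no-shows, and prove that the earliest feasible appointment times are optimal for a given sequence and non-increasing costs. They treat the other cases by mixed-integer programming.

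### 2.2. Related Techniques

Our reduction for a given sequence adapts an idea of Caprara et al. (2014), who prove hardness of knapsack interdiction under unary encoding by representing vertices as weights with distinct pairwise sums. Our approximation scheme fills positions from last to first, as do the rules of Smith (1956) and Lawler (1973). Lemmas 1 and 2 build on Theorems 2 and 3 of BKS.

## 3. Robust Appointment Scheduling with Waiting Time Guarantees

### 3.1. Mathematical Model

Customer $j\in[n]$ has a service time $p_j\in[\underline p_j,\bar p_j]$ and a guarantee $W_j$. We call $d_j=\bar p_j-\underline p_j$ the customer's *uncertainty*. Exactly $k\ge1$ customers show up, and $\lambda_j\in\{0,1\}$ indicates whether $j$ does. All data are non-negative rationals.

A schedule consists of a sequence $\pi$, which places customer $\pi(i)$ in position $i$, and appointment times $A_1=0$ and $A_2,\dots,A_n\ge0$. A subscript $(i)$ refers to customer $\pi(i)$. In scenario $(p,\lambda)$, the completion times are $C_0=0$ and
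$$C_i=\max\{A_i,C_{i-1}\}+\lambda_{(i)}p_{(i)}=\max_{l\le i}\Big(A_l+\sum_{h=l}^{i}\lambda_{(h)}p_{(h)}\Big).\tag{1}$$
With planning horizon $A_{n+1}=L$, idle time costs $c_1,\dots,c_{n+1}$, and overtime cost $c_o$, the scenario costs
$$\sum_{i=1}^{n+1}c_i(A_i-C_{i-1})^++c_o(C_n-L)^+.$$
A schedule is *feasible* if $C_{i-1}-A_i\le W_{(i)}$ in every scenario in which $\pi(i)$ shows up. RASWTG asks for a feasible schedule of least worst-case cost.

Let $\operatorname{top}_r$ denote the sum of the $r$ largest entries of a list, or of all entries if there are fewer. By (1), a schedule is feasible if and only if
$$A_i\ge A_l+\operatorname{top}_{k-1}(\bar p_{(l)},\dots,\bar p_{(i-1)})-W_{(i)}\qquad(1\le l<i\le n).\tag{2}$$
Also by (1), for $i\le n+1$ the total idle time before positions $1,\dots,i$ is
$$I_i=\max_{l\le i}\Big(A_l-\sum_{h<l}\lambda_{(h)}p_{(h)}\Big).\tag{3}$$

### 3.2. Complexity Analysis

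In Table 1, "zero" no-shows means $k=n$, and "allowed" means that $k$ is part of the input. Individual guarantees are unrestricted.

**Theorem 1 (Dichotomy).** *The complexity of computing an optimal schedule is as shown in Table 1. The polynomial cases allow any $L$ and $c_o$. The hard cases are hard already for $c_o=0$.*

**Table 1. Problem Variants and Their Complexity**

| Sequence | No-shows | Guarantees | Constant costs | Non-increasing costs | Arbitrary costs |
|---|---|---|---|---|---|
| given | zero | either | P (BKS) | P (BKS) | P |
| given | allowed | either | P (BKS) | P (BKS) | strongly NP-hard |
| free | zero | identical | P (BKS) | P | strongly NP-hard† |
| free | zero | individual | P (BKS) | strongly NP-hard | strongly NP-hard† |
| free | allowed | identical | NP-hard | NP-hard | strongly NP-hard† |
| free | allowed | individual | NP-hard | strongly NP-hard | strongly NP-hard† |

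† No polynomial-time algorithm has a finite approximation ratio unless P = NP.

Every hard variant contains one of the following four cases.

**Theorem 2 (Hardness).** *Let $c_o=0$.*

*(a) Consider a free sequence, zero no-shows, and identical guarantees. For any fixed $0\le c^-<c^+$, RASWTG with idle time costs in $\{c^-,c^+\}$ is strongly NP-hard. It remains NP-hard if only one position has cost $c^-$. For costs in $\{0,1\}$, deciding whether the optimum is zero is strongly NP-hard.*

*(b) Consider a free sequence, zero no-shows, and individual guarantees. For any fixed $\rho>1$, RASWTG is strongly NP-hard even if all intervals equal $[1,2]$ and the idle time costs are non-increasing with $c_1\le\rho c_n$.*

*(c) With a free sequence and no-shows, RASWTG is NP-hard even for identical guarantees and constant idle time costs.*

*(d) With a given sequence, no-shows, and arbitrary idle time costs, RASWTG is strongly NP-hard even for identical guarantees.*

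Each part has a different cause. In (a), the customers between two cheap positions must fit into a bin of size $W$. In (b), the guarantees must be divided into runs of consecutive integers with prescribed lengths. In (c), two no-show scenarios bound the same subset sum from opposite sides. In (d), delaying an appointment protects against one scenario at a fixed charge in another, and the protected appointments must form a vertex cover.

### 3.3. Linearization

Let $k=n$, and write
$$D_i=\sum_{h\le i}d_{(h)},\qquad D=D_n,\qquad H=L-\sum_j\underline p_j.$$
We describe a schedule by its cumulative idle times under minimum service times. Call $y\in\mathbb R^n$ *admissible* for $\pi$ if
$$0=y_1\le\dots\le y_n,\qquad y_i-y_l\ge D_{i-1}-D_{l-1}-W_{(i)}\quad(l<i).\tag{4}$$
The idle time cost up to position $i$ is then
$$K_i=\sum_{l=2}^ic_l(y_l-y_{l-1})=\sum_{l<i}(c_l-c_{l+1})y_l+c_iy_i.\tag{5}$$

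**Lemma 1 (Normal Form).** *Let $k=n$ and fix $\pi$. For admissible $y$, the appointment times $A_i=y_i+\sum_{h<i}\underline p_{(h)}$ are feasible and have worst-case cost*
$$\max\Big\{K_n+c_{n+1}(H-y_n)^+,\ \max_{i\in[n]}\big[K_i+c_o(y_i-D_{i-1}+D-H)\big]\Big\}.\tag{6}$$
*Every feasible schedule with sequence $\pi$ has the same worst-case cost as one of this form.*

Expression (6) is a maximum of $n+2$ affine functions of $y$. This gives the next theorem, which includes the increasing costs that BKS handle with binary variables.

**Theorem 3 (Optimal Appointment Times).** *For zero no-shows, a given sequence, and arbitrary costs and guarantees, RASWTG is a linear program with $O(n)$ variables and $O(n^2)$ constraints.*

## 4. Optimal and Near-Optimal Sequencing

For a sequence $\pi$, define
$$z_{\pi(i)}=(D_{i-1}-W_{(i)})^+,\qquad y_i=\max_{l\le i}z_{\pi(l)},\tag{7}$$
$$F(x)=\sum_{i<n}(c_i-c_{i+1})\min\{y_i,x\}+c_n\min\{y_n,x\}.$$
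In machine scheduling terms, $z_j$ is the tardiness of a job with processing time $d_j$ and due date $d_j+W_j$.

**Lemma 2 (Cost of a Sequence).** *Let $k=n$ and $c_1\ge\dots\ge c_{n+1}$. The vector $y$ in (7) is admissible and optimal for $\pi$. Its worst-case cost is*
$$U(\pi)=\max\Big\{K_n+c_{n+1}(H-y_n)^+,\ c_o(D-H),\ \max_j\big[F(z_j)+c_o(D-H-W_j)\big]\Big\}.\tag{8}$$

### 4.1. Polynomial-Time Sequencing for Identical Guarantees

**Theorem 4 (Optimal Customer Sequence).** *Let $k=n$, let all guarantees equal $W$, and let $c_1\ge\dots\ge c_n$. Suppose that $c_{n+1}\le c_n$ or $c_o=0$. Then ordering the customers by non-decreasing $d_j$ is optimal.*

**Remark 1.** Theorem 1 of BKS assumes $k=n$, identical guarantees, $c_1=\dots=c_\sigma>c_{\sigma+1}=\dots=c_n$, and $c_o=0$. Theorems 3 and 4 solve all such instances in polynomial time.

The proof in BKS divides the problem into subproblems according to the position at which the accumulated uncertainty first reaches $W$, and it embeds Subset Sum in individual subproblems. An optimal sequence need not belong to the subproblem used, so hardness does not pass to the overall minimum. With cost levels 1 and 0, the objective is $(D_{\sigma-1}-W)^+$, which is minimized by putting the smallest uncertainties first. Their statement becomes true once no-shows are allowed, as the proof of Theorem 2(c) shows.

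### 4.2. An Approximation Scheme for Individual Guarantees

**Theorem 5 (Approximation Scheme).** *Let $k=n$, $c_1\ge\dots\ge c_{n+1}$, and $c_1\le\rho c_n$ with $\rho\ge1$. The guarantees, $L$, and $c_o$ are arbitrary. For $0<\varepsilon\le1$, a feasible schedule of cost at most $1+\varepsilon$ times the optimum can be computed in time $(n+1)^{O((\rho/\varepsilon)^3)}$ times a polynomial in the input size. For any fixed $\rho>1$, there is no fully polynomial approximation scheme unless P = NP.*

The schedule meets every guarantee exactly. The algorithm guesses the optimal vector $y$ on a coarse grid, which divides the positions into a bounded number of phases. In each phase, only a bounded number of customer types require enumeration, and the other customers are placed greedily.

## 5. Conclusion

Unless P = NP, the 24 variants contain exactly four maximal tractable cases. A given sequence is tractable if there are no no-shows or the costs are non-increasing. A free sequence is tractable if there are no no-shows and either the costs are constant, or they are non-increasing and the guarantees are identical.

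Some finer questions remain. For three entries of Table 1 we prove only ordinary NP-hardness, using instances in which at least half of the customers are absent. Theorem 2(b) uses an unbounded number of cost levels, so two decreasing levels with individual guarantees are not settled. Finally, we do not know whether Theorem 5 holds without a bound on $c_1/c_n$.

## Appendix. Proofs

The proofs appear in order of dependence: the cost formulas, the algorithms, the reductions, and finally the dichotomy.

### A. Cost Formulas and Sorting

**Proof of Lemma 1.** Let $A$ be feasible, and let $\underline C_i$ be its completion times under minimum service times. Put $A_i'=\max\{A_i,\underline C_{i-1}\}$ for $i\in[n]$. Every scenario has $C_{i-1}\ge\underline C_{i-1}$. By induction, replacing $A$ with $A'$ therefore changes no service start, completion time, or idle time, and it increases no waiting time.

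Since $A'_{i+1}\ge\underline C_i=A_i'+\underline p_{(i)}$, the values $y_i=A_i'-\sum_{h<i}\underline p_{(h)}$ are non-decreasing, with $y_1=0$. In these variables, (2) is the second condition in (4).

It remains to prove (6). Minimum service times maximize all idle times simultaneously. They give idle time $y_i-y_{i-1}$ before position $i\in\{2,\dots,n\}$ and $(H-y_n)^+$ at the end. Hence the first term of (6) is a lower bound on the worst-case cost, and it is an upper bound for every scenario without overtime.

Next, note that
$$A_i+\sum_{h\ge i}\bar p_{(h)}-L=y_i-D_{i-1}+D-H.$$
Thus minimum service times before position $i$ and maximum service times from $i$ on cost at least the $i$-th bracket in (6). Conversely, take a scenario with overtime, and let $i\in[n]$ be the last position with $A_i\ge C_{i-1}$. There is no idle time after the start of service $i$, and $C_n=A_i+\sum_{h\ge i}p_{(h)}$. This scenario costs at most the $i$-th bracket. ∎

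We repeatedly use the following consequence of (4): a non-decreasing vector with $y_1=0$ is admissible if
$$D_{i-1}-W_{(i)}\le y_i\le D_{i-1}\qquad\text{for all }i.\tag{9}$$
The left inequality is also necessary, as the case $l=1$ of (4) shows.

**Proof of Lemma 2.** The vector (7) satisfies (9) and is componentwise at most every admissible vector. By (5), each $K_i$ is non-decreasing in $y$. The function $c_ny_n+c_{n+1}(H-y_n)^+$ is non-decreasing because $c_{n+1}\le c_n$. Thus (6) is non-decreasing in $y$, and (7) is optimal.

Let $T_i$ be the $i$-th bracket in (6). Then $T_1=c_o(D-H)$. For $j=\pi(i)$, we have $K_i=F(y_i)$ and $y_i\ge z_j\ge D_{i-1}-W_j$. Therefore
$$T_i\ge F(z_j)+c_o(D-H-W_j).$$
If $y_i>y_{i-1}$, then $y_i=z_j=D_{i-1}-W_j$ and equality holds. If $y_i=y_{i-1}$, then $T_i\le T_{i-1}$. This proves (8). ∎

**Proof of Theorem 4.** We may assume $n\ge2$. First let $c_{n+1}\le c_n$. With identical guarantees, $y_i=z_{\pi(i)}=(D_{i-1}-W)^+$, and the last term of (8) equals $K_n+c_o(D-H-W)$. So $U(\pi)$ depends on $\pi$ only through $y$ and is non-decreasing in $y$. Sorting by $d_j$ minimizes all $D_i$ at once and is therefore optimal.

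Now let $c_{n+1}>c_n$ and $c_o=0$. Lowering $c_{n+1}$ to $c_n$ cannot increase the optimum. Take the sorted optimal solution of the lowered instance and raise $y_n$ to $\max\{y_n,H\}$. The vector remains admissible, and its cost in the lowered instance is unchanged. It now has no idle time at the end, so it has the same cost in the original instance. ∎

### B. The Approximation Scheme

**Lemma 3.** *Let $\eta>0$ and let $\nu\ge1$ be an integer. Let $\delta_1,\dots,\delta_n$ be multiples of $\eta$, and let $\tau_1\le\dots\le\tau_n$ and $u_1,\dots,u_n$ lie in $\{0,\eta,\dots,\nu\eta\}$. Call a sequence valid if*
$$D_i\le\delta_{\pi(i)}+\min\{\tau_i,u_{\pi(i)}\}\qquad\text{for all }i.\tag{10}$$
*If a valid sequence exists, one can be found in time $(n+1)^{O(\nu^3)}$ times a polynomial in the input size.*

**Proof.** A *phase* is a maximal run of positions with equal $\tau_i$, so there are at most $\nu+1$ phases. The *type* of customer $j$ is $(\delta_j,u_j)$. We fill the phases from last to first, branch over certain guesses, and check each completed sequence against (10). We show that, on some branch, the filled positions always agree with a valid sequence $\pi$.

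Let the current phase consist of positions $f,\dots,g$, and let $\beta$ be the present value of $D_{f-1}$ under $\pi$. Call an unplaced customer *safe* if $\delta_j\ge\beta$, and *urgent* otherwise. Guess this division, for which there are at most $n+1$ possibilities.

By (10), an urgent customer that $\pi$ places in the phase has $\delta_j\in[\beta-\nu\eta,\beta)$. Its $\delta_j$ is therefore among the $\nu$ largest distinct values held by urgent customers. This leaves at most $\nu(\nu+1)$ known types. For each of them, guess how many of its customers lie in the phase, and *reserve* that many unplaced customers of the type with the largest $d_j$.

If a reserved customer precedes position $f$ in $\pi$, exchange it with an unreserved customer of the same type in the phase. No $D_i$ increases, and no right-hand side of (10) changes. We may thus assume that the urgent customers in the phase are exactly the reserved ones, and that $D_{f-1}\le\beta$.

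Now fill positions $i=g,g-1,\dots,f$. The value $D_i$ is known, since it is the total uncertainty of the unplaced customers. Call an unplaced customer *eligible* if it satisfies (10) in position $i$. Choose an eligible reserved customer if there is one. Otherwise choose an eligible safe customer with the largest $d_j$. A choice exists because $\pi(i)$ is eligible and is either reserved or safe. Let $j$ be the chosen customer.

*Case 1: $\pi$ places $j$ in one of the positions $f,\dots,i$.* Move $j$ to position $i$. The customers it passes remain in the phase, and the sums of uncertainties up to them do not increase. The sequence stays valid.

*Case 2: $\pi$ places $j$ before position $f$.* Then $j$ is not reserved, so no reserved customer is eligible. Hence $j'=\pi(i)$ is safe and $d_{j'}\le d_j$. Exchange $j$ and $j'$. No prefix sum increases, and the prefix sum at the new position of $j'$ is at most $\beta\le\delta_{j'}$. The sequence stays valid.

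Both operations preserve $D_{f-1}\le\beta$ and the set of urgent customers in the phase, which completes the induction. There are at most $(n+1)^{(\nu+1)(1+\nu(\nu+1))}$ branches. ∎

**Proof of Theorem 5.** Scale all times to integers. Let $\pi^*$ be optimal, with associated $z^*$, $y^*$, and $F^*$. The algorithm generates candidate sequences and returns the best one according to (8), scheduled as in Lemmas 1 and 2.

The first candidate orders customers by non-decreasing $d_j+W_j$. This minimizes the maximum tardiness $y_n$ (Jackson 1955). If $y_n^*=0$, this candidate also has $z=y=0$, and it is optimal by (8).

Otherwise $1\le y_n^*\le D$. Guess a power of two $Y$ with $Y/2<y_n^*\le Y$. Put $\nu=\lceil4\rho/\varepsilon\rceil$ and $\eta=Y/\nu$, and let $\lceil\cdot\rceil_\eta$ denote rounding up to a multiple of $\eta$. Define
$$\delta_j=\lceil d_j+W_j\rceil_\eta,\qquad \tau_i=\lceil y_i^*\rceil_\eta,\qquad u_j=\big\lceil\max\{z^*_{j'}:W_{j'}\le W_j\}\big\rceil_\eta.$$
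The values $\tau_i$ are monotone in $i$, the values $u_j$ are monotone in $W_j$, and all lie in $\{0,\eta,\dots,\nu\eta\}$. We can therefore guess both vectors among $(n+1)^{2\nu}$ possibilities. For the correct guess, $\pi^*$ is valid, so Lemma 3 returns a valid candidate $\pi$.

By (10), this candidate has $z_{\pi(i)}\le\min\{\tau_i,u_{\pi(i)}\}+\eta$. Hence $y_i\le y_i^*+2\eta$ for all $i$. Moreover, for each $j$ there is a $j'$ with $W_{j'}\le W_j$ and $z_j\le z^*_{j'}+2\eta$. The coefficients in $F$ are non-negative and sum to $c_1$, so
$$F(z_j)-c_oW_j\le F^*(z_{j'}^*)-c_oW_{j'}+2\eta c_1.$$
The first term of (8) likewise exceeds its value under $\pi^*$ by at most $2\eta c_1$, because $c_ny_n+c_{n+1}(H-y_n)^+$ has slopes in $[0,c_n]$. Since $U(\pi^*)\ge c_ny_n^*$,
$$U(\pi)-U(\pi^*)\le2\eta c_1\le\frac{4\rho}{\nu}\,c_ny_n^*\le\varepsilon\,U(\pi^*).$$

For the last assertion, the instances in the proof of Theorem 2(b) below have integral values $U(\pi)$ and a polynomially bounded threshold. A fully polynomial scheme would decide them in polynomial time. ∎

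### C. The Reductions

All instances have $c_o=0$, $L=1$, and $\underline p_j\ge1$. Thus $C_n\ge L$ in every scenario, $c_{n+1}$ is irrelevant, and we set $c_{n+1}=c_n$. For each attendance pattern, minimum service times are a worst case. For $k=n$, expression (6) equals $K_n$.

The source problems are in Garey and Johnson (1979). In each reduction, a solution of the source problem can be read off from any feasible schedule that meets the cost threshold. Hardness therefore holds both for deciding the threshold and for computing an optimal schedule.

**Proof of Theorem 2(a).** We are given positive integers $a_1,\dots,a_{qs}\le B$ with sum $qB$, where $q\ge2$. The question is whether they can be divided into $q$ groups of $s$ numbers, each with sum $B$. This is strongly NP-complete for $s=3$ (3-Partition) and NP-complete for $q=2$ (Partition with equal cardinalities).

Create a customer with interval $[1,1+a_j]$ for each $j$, and $q$ *separators* with interval $[1,B+2]$. Let $W=B$. Divide the positions into $q$ consecutive blocks of length $s+1$. The first positions of blocks $2,\dots,q$ cost $c^-$, and all others cost $c^+$. Put $\Theta=(q-1)(2B+1)$.

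For admissible $y$, let $\Delta_g\ge0$ be the increase of $y$ from the first to the last position of block $g$. Then
$$K_n=c^-y_n+(c^+-c^-)\sum_g\Delta_g,\qquad y_n\ge D-(B+1)-B=\Theta.$$

If a partition exists, fill each block with one group followed by a separator, and set $y_i=(g-1)(2B+1)$ in block $g$. This satisfies (9) and costs $c^-\Theta$.

Conversely, suppose the first $s$ customers of every block have total uncertainty at most $B$. Then the separators occupy the last positions of the blocks, and the other customers form a partition. In any other sequence, (4) forces $\Delta_g\ge1$ for some $g$, and the cost is at least $c^-\Theta+(c^+-c^-)$.

This proves hardness. For $q=2$, only one position costs $c^-$. For $(c^-,c^+)=(0,1)$, the optimum is zero exactly when a partition exists. ∎

Zero costs are not essential for a large gap: taking $c^-=1$ and $c^+=2^n\Theta+2$ excludes the approximation ratio $2^n$.

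**Proof of Theorem 2(b).** We reduce from Numerical Matching with Target Sums, which is strongly NP-complete. We are given positive integers $a_g,b_g,t_g$ with $\sum t_g=\sum a_g+\sum b_g$. The question is whether the lists $a$ and $b$ can be reordered so that $a_g+b_g=t_g$ for all $g$.

Choose $B$ one larger than the largest input number. Add $(a,b,t)=(B,1,B+1)$ as a first triple and $(1,B+1,B+2)$ as a last triple. In any solution, the value $b=B+1$ must serve the target $B+2$ together with an $a=1$. The value $a=B$ must then serve the target $B+1$ together with a $b=1$. So the answer is unchanged. Let $q$ be the new number of triples.

For each $g$, create customers with the guarantees $B-a_g,\dots,B+b_g-1$, all with interval $[1,2]$. There are $n=\sum t_g$ customers, their guarantees lie in $[0,2B]$, and $D_i=i$ for every sequence.

Divide the positions into consecutive blocks of lengths $t_1,\dots,t_q$, and let $e_g$ be the last position of block $g$. With $\Gamma=\lceil n/(\rho-1)\rceil$, set $c_i=\Gamma+\sum_{h\ge g}t_h$ in block $g$. These costs are non-increasing, and $c_1=\Gamma+n\le\rho c_n$.

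Every admissible $y$ satisfies $y_i\ge i-1-W_{(i)}$. By (5),
$$K_n=\Gamma y_n+\sum_gt_gy_{e_g}\ \ge\ \Gamma y_n+\sum_iy_i\ \ge\ \Gamma(n-1-2B)+\binom n2-\sum_jW_j=:\bar U.\tag{11}$$

Suppose equality holds. Then $y$ is constant on each block and $W_{(i)}=i-1-y_i$ for all $i$. So the guarantees in each block are consecutive integers. The values $B-1$ and $B$ each occur $q$ times, and hence both occur in every block. Block $g$ therefore carries the guarantees $B-\alpha_g,\dots,B+\beta_g-1$ for some $\alpha_g,\beta_g\ge1$ with $\alpha_g+\beta_g=t_g$.

Counting the customers with guarantee $B-s$ gives $|\{g:\alpha_g\ge s\}|=|\{g:a_g\ge s\}|$ for every $s\ge1$. Thus $\alpha$ is a reordering of $a$. Counting the guarantees $B+s-1$ shows likewise that $\beta$ is a reordering of $b$. We have found a solution.

Conversely, let $\alpha,\beta$ be a solution. Fill block $g$ with the guarantees $B-\alpha_g,\dots,B+\beta_g-1$ in increasing order, and set $y_i=i-1-W_{(i)}$. The first guarantee is $0$, so $y_1=0$. The vector $y$ is constant within blocks. It increases between blocks, where the guarantee falls from at least $B$ to at most $B-1$. By (9), it is admissible. The last guarantee is $2B$, so (11) holds with equality.

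The number of customers and all data are polynomial in the unary size of the input. ∎

**Proof of Theorem 2(c).** We are given positive integers $a_1,\dots,a_{2r}$ with sum $M=2B$, and ask whether some $r$ of them sum to $B$. Create

- $3r$ *regular* customers with interval $[3M,3M]$;
- $2r+1$ *long* customers with interval $[3M,4M]$;
- for each $j$, an *item* customer with interval $[M+2a_j,\,3M+a_j]$.

Thus $n=7r+1$. Set $k=3r+1$, so that there are $4r$ no-shows. Let $W=(7r-1)M$, let all idle time costs equal 1, and put $\bar U=(2r+1)M+B$.

Let $S_s$ be the set of the first $s$ customers. For a set $S$, write $\operatorname{top}_h(S)$ for the sum of its $h$ largest values $\bar p_j$, and $\operatorname{bot}(S)$ for the sum of its $(|S|-4r)^+$ smallest values $\underline p_j$. Expressions such as $d(S)$ denote sums over $S$. By (3), the worst-case cost is
$$\max_{0\le s\le7r}\big(A_{s+1}-\operatorname{bot}(S_s)\big).\tag{12}$$
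If $|S|=6r$, the $2r$ customers counted in $\operatorname{bot}(S)$ can be chosen to include all item customers of $S$. The other $4r$ have $\underline p_j=3M$. Hence
$$\bar p(S)-2W-\operatorname{bot}(S)=d(S)-(2r-2)M.\tag{13}$$

*From a schedule to a partition.* Suppose a feasible schedule costs at most $\bar U$. By (2) and (12),
$$\operatorname{top}_{3r}(S_{4r})\le\bar U+W=9rM+B.$$
All $\bar p_j$ are at least $3M$, and $B<M$, so $S_{4r}$ contains no long customer. Its set $X$ of item customers therefore satisfies $|X|\ge r$ and $a(X)\le B$.

Apply (2) to the pairs $(1,3r+1)$ and $(3r+1,6r+1)$. This gives $A_{6r+1}\ge\bar p(S_{6r})-2W$, so (12) and (13) yield $d(S_{6r})\le4rM-B$. Besides $X$, the set $S_{6r}$ contains at least $3r-|X|$ customers that are not regular, each with $d_j\ge M$. Thus
$$4rM-B\ \ge\ 2M|X|-a(X)+(3r-|X|)M.$$
It follows that $0\le M(|X|-r)\le a(X)-B\le0$. So $|X|=r$ and $a(X)=B$.

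*From a partition to a schedule.* Let $|X|=r$ and $a(X)=B$. Place $X$ and the regular customers first, then $2r$ long customers, and then the rest. Set
$$A_{s+1}=\max_{t\in\mathbb Z_{\ge0}}\big(\operatorname{top}_{3rt}(S_s)-tW\big).$$
Then $A_1=0$. Condition (2) holds because at most $3rt$ customers of $S_{l-1}$ and at most $3r$ customers in positions $l,\dots,i-1$ together form at most $3r(t+1)$ customers of $S_{i-1}$.

By (12), it remains to show that
$$\Phi(s,t):=\operatorname{top}_{3rt}(S_s)-tW-\operatorname{bot}(S_s)\le\bar U.$$
This is clear for $t=0$. For $t\ge3$, we have $\Phi(s,t)\le\Phi(s,2)$, since at most $r$ further customers contribute and $4rM\le W$.

For $t\in\{1,2\}$, consider the step from $s$ to $s+1$. The term $\operatorname{bot}$ stays zero if $s<4r$. Otherwise it grows by at least $M$ and at most $\underline p_{(s+1)}$. The term $\operatorname{top}_{3rt}$ grows by $\bar p_{(s+1)}$ if $s<3rt$. Otherwise it grows by an amount in $[0,M]$.

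Hence $\Phi(\cdot,1)$ is largest at $s=4r$, and $\Phi(\cdot,2)$ is largest at $s=6r$. We have $\Phi(4r,1)=9rM+B-W=\bar U$. Since $d(S_{6r})=4rM-B$, equation (13) gives $\Phi(6r,2)=\bar U$. ∎

The first direction used only idle time before positions up to $6r+1\le n-1$. The proof therefore also applies to $c_1=\dots=c_{n-1}=1>c_n=0$, as claimed in Remark 1.

**Proof of Theorem 2(d).** We reduce from Vertex Cover, given a graph on $[N]$ with $N\ge3$ and a bound $\kappa<N$. Put
$$w_v=7N^3+2Nv^2+v,\qquad m=1+2\sum_vw_v.$$
For $u\ne v$, the only vertex set of total weight $w_u+w_v$ is $\{u,v\}$. Indeed, all weights lie in $(7N^3,10N^3]$, so such a set has two elements. Reduction modulo $2N$ determines their sum, and the total then determines the sum of their squares. These two numbers determine the pair.

*Construction.* Set
$$R=N(N+1),\qquad \bar U=NRm+N+\kappa,\qquad Q=\bar U+N+1,\qquad W=mQ.$$
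The given sequence consists of the following *segments*, in any fixed order.

| Segment | Size $w$ | Gap $\phi$ | Price $\gamma$ |
|---|---|---|---|
| one for each vertex $v$ | $w_v$ | $Rw$ | $N$ |
| one for each edge $uv$ | $m-w_u-w_v$ | $Rw$ | $N$ |
| one budget segment | $m-N$ | $\bar U-\kappa(N+1)$ | $1$ |

In each case $N<w\le m$ and $0<\phi\le\bar U$.

A segment contains a *core* of $w$ customers with deterministic service times summing to $W+\phi$. The first $w-1$ take time $Q$, and the last takes $W+\phi-(w-1)Q\ge Q$. The core is followed by a *closing* customer with interval $[1,W+1]$. In a vertex segment, the core is also preceded by a *lead* customer with interval $[N,N+1]$.

The first position of each segment has idle time cost 0. In a vertex segment, the first core position has cost 1. All other positions of a segment have cost $\gamma$.

After the segments come $m$ dummy customers with interval $[1,1]$ and idle time cost 0. There are $m$ no-shows. Because of the dummies, any set of at most $m$ segment customers can be absent. Also, $k$ equals the number of segment customers, so $\operatorname{top}_{k-1}$ in (2) is the full sum whenever position $i$ lies in a segment. The size of the instance and all its numbers are polynomial in $N$.

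We measure time within a segment from its first appointment. A segment is *hit* if its entire core is absent.

*From a cover to a schedule.* Let $X$ be a vertex cover with $|X|\le\kappa$. Space the segments and the dummies so far apart that each finds the server free in every scenario. Within the segments, choose the following appointment times.

- In an edge or budget segment, schedule the whole core at time 0 and the closing customer at time $\phi$.
- In the segment of vertex $v$, schedule the lead at time 0 and the closing customer at time $N+1+\phi$. Schedule the whole core at time $N+1$ if $v\in X$, and at time 0 otherwise.

A core customer waits at most $N+1+(w-1)Q\le W$, and a closing customer waits at most $W$. The schedule is therefore feasible.

If a segment is not hit, its core ends no earlier than $Q\ge N+1+\phi$, so no idle time precedes its closing customer. An edge or budget segment thus costs $\gamma\phi$ if it is hit, and 0 otherwise. Under minimum service times, a vertex segment has the following cost.

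| | Not hit, lead present | Not hit, lead absent | Hit, lead present | Hit, lead absent |
|---|---|---|---|---|
| $v\in X$ | $1$ | $N+1$ | $NRw_v+1$ | $NRw_v+N+1$ |
| $v\notin X$ | $0$ | $0$ | $NRw_v+N$ | $NRw_v+R$ |

If the budget segment is hit, at most $N$ other customers are absent, so no other segment is hit. The cost is at most $\bar U-\kappa(N+1)+|X|(N+1)\le\bar U$.

Otherwise, let $\omega\le m$ be the total size of the hit segments. If $\omega\le m-1$, the cost is at most $NR\omega+NR\le\bar U$.

If $\omega=m$, all leads are present. The vertex sizes sum to less than $m/2$, and each edge size exceeds $m/2$, so exactly one edge segment $uv$ is hit. The hit vertex segments have total size $w_u+w_v$ and are therefore those of $u$ and $v$. Since $X$ covers $uv$, the cost is
$$NRm+|X|+N\,|\{u,v\}\setminus X|\le\bar U.$$

*From a schedule to a cover.* Take any feasible schedule of cost at most $\bar U$, and consider minimum service times. Let $i>1$ be the first position of a segment. Its predecessor is a closing customer with uncertainty $W$, so (2) gives
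$$A_i\ge A_l+\sum_{h=l}^{i-1}\underline p_{(h)}\qquad\text{for all }l<i.$$
By (1), the server is therefore free at time 0 of every segment, whoever shows up. Condition (2) also shows that the closing appointment is no earlier than $\phi$ in an edge or budget segment, and no earlier than $N+1+\phi$ in a vertex segment. In particular, a hit edge or budget segment costs at least $\gamma\phi$.

Let $X$ be the set of vertices whose first core appointment is later than time $N$. Consider the scenario in which the budget core and all $N$ leads are absent. It costs at least $\bar U-\kappa(N+1)+N|X|$. Hence $|X|\le\kappa+\kappa/N$, and so $|X|\le\kappa$.

Suppose an edge $uv$ has no endpoint in $X$. Let exactly the cores of $uv$, $u$, and $v$ be absent, which makes $m$ no-shows. In the segment of $u$, the first core position completes at time $N$. At least $Rw_u+1$ units of idle time follow before the closing customer starts, all at price $N$. The same holds for $v$. The scenario costs at least
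$$NR(m-w_u-w_v)+N(Rw_u+1)+N(Rw_v+1)=NRm+2N>\bar U.$$
This is a contradiction, so $X$ is a vertex cover. ∎

### D. The Dichotomy

**Proof of Theorem 1.** Theorem 2(a) gives all entries with a free sequence and arbitrary costs. It also gives their inapproximability, because an algorithm with a finite ratio must return a zero-cost schedule whenever one exists. Part (b) gives the entries with a free sequence, individual guarantees, and non-increasing costs. Part (c) gives the remaining entries with a free sequence and no-shows. Part (d) gives the hard entries with a given sequence.

The polynomial entries follow from Theorems 3 and 4 and from two results of BKS, which we verify briefly for completeness.

For a given sequence, the overtime in a scenario equals $I_{n+1}+\sum_j\lambda_jp_j-L$. The scenario therefore costs
$$\sum_{i=1}^n(c_i-c_{i+1})I_i+(c_{n+1}+c_o)I_{n+1}+c_o\Big(\sum_j\lambda_jp_j-L\Big).$$
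For non-increasing costs, this is non-decreasing in $A$ by (3). The least non-negative solution of (2), computed position by position, is thus optimal.

For $k=n$ and constant idle time cost $c$, expression (8) is the maximum of a constant and $\max_j\,[\,cz_j+c_o(D-H-W_j)^+]$. Each term is a non-decreasing function of the completion time of job $j$ on a single machine with processing times $d_j$. The algorithm of Lawler (1973) minimizes a maximum of such functions in polynomial time. ∎
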